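# Noisy Independent Component Analysis with Infinitely Many Sources: Sharp Tail Conditions for Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear factor models driven by countably many independent shocks, as when the errors follow a general linear process. With finitely many shocks, the loading directions of the non-Gaussian ones are always identified. We show that this can fail with infinitely many, and we determine which tail conditions restore it. Let $w$ be continuous, positive and nondecreasing, with $w(x)=O(\log x)$. The directions are identified whenever $\mathbb E\exp(|\mathbf Y|w(|\mathbf Y|))<\infty$ if and only if $\int^\infty dx/(x\,w(x)\log x)<\infty$. Under that condition a minimum distance fit recovers them asymptotically. When finitely many factors load outside a closed cone containing the loadings of the error shocks, finiteness of all exponential moments suffices. If the cone has an interior point, a single exponential moment does not.

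**JEL codes:** C14, C38.

**Keywords:** Independent Component Analysis, factor models, linear processes, identification, quasi-analyticity.

## 1 Introduction

In an independent factor model, $L\ge2$ measurements depend on $K$ independent factors and on a vector of errors:
$$\mathbf Y=\mathbf{\Lambda X}+\mathbf U,\qquad \mathbf U=\sum_{h}\boldsymbol\pi_h\varepsilon_h .\tag{1}$$
The shocks $\varepsilon_h$ are independent of each other and of the factors. Their loadings $\boldsymbol\pi_h$ generate the correlation between errors.

Bonhomme and Robin (2009) identify $\mathbf\Lambda$ from moments of order at most four when $K\le L$ and enough pairs of errors are known to be independent. Their Lemma 1 covers errors of the form (1) with finitely many shocks. They observe that temporal and spatial autoregressions violate their restrictions, unless the data can first be suitably differenced. They also leave the general noisy model with $K>L$ for future work.

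If the number of shocks is finite, a classical theorem removes both limitations as far as directions are concerned. The law of $\mathbf Y$ determines the loading direction of every non-Gaussian factor or shock, however many there are (Kagan, Linnik and Rao, 1973, Chapter 10; Eriksson and Koivunen, 2004). This theorem extends Reiersøl (1950) and underlies Independent Component Analysis (ICA; Comon, 1994). Forré (2026) gives a recent account. Wang and Seigal (2024) treat an additional Gaussian source, and Ben-Moshe (2020) treats dependent mismeasured regressors.

Ordinary error processes, however, involve infinitely many directions. If $U_t=\sum_jc_j\varepsilon_{t-j}$, past shocks load on two consecutive errors through the vectors $(c_j,c_{j+1})$. For a typical second-order autoregression with complex roots, these directions are dense. The classical proof eliminates the directions one at a time, so it does not apply.

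This paper determines when the theorem holds for countably many sources. There are three main results.

First, we give a necessary and sufficient tail condition when the loadings are unrestricted (Theorem 1). For example, a finite expectation of
$$\exp\big(|\mathbf Y|\,[\log\log(e^e+|\mathbf Y|)]^{\gamma}\big)$$
guarantees identification if $\gamma>1$, and does not if $\gamma\le1$. Failure occurs even when the variances of the error shocks are arbitrarily small and decay arbitrarily fast.

Second, suppose that the $\boldsymbol\pi_h$ lie in a closed cone and that finitely many factors load outside it. The factor directions are then identified if $\mathbf Y$ has all exponential moments. With only one exponential moment, and a cone that has an interior point, any two directions can be observationally equivalent (Theorem 2). Exact zero restrictions on the errors therefore differ fundamentally from approximate ones.

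Third, under the identifying tail condition of Theorem 1, a minimum distance fit by finite models asymptotically locates the non-Gaussian directions and no others (Theorem 3).

The closest results for infinite sums concern special structures. Ramachandran (1967) and Ibragimov (2013) extend the Darmois–Skitovich theorem to two *independent* infinite linear forms, under bounds on the ratios of their coefficients. Findley (1986), Cheng (1992) and Chan, Ho and Tong (2006) prove uniqueness of stationary moving average representations, with as many shock series as observed series. We require neither independence of the measurements nor stationarity. To our knowledge, the thresholds and the counterexamples are new.

Our method is to show that the difference between two candidate cumulant generating functions is a limit of polynomials with a common majorant. This connects identification to Bernstein's weighted approximation problem (Koosis, 1988, Chapter VI) and to a theorem of Ostrovskii (1962). Three other ideas have antecedents. Zero sets of transforms were used in blind deconvolution by Lane and Bates (1987). Polynomial ambiguities in finite models are studied by Székely and Rao (2000). Making a signed function positive by convolution is in the spirit of Ruzsa and Székely (1983), although here it must be done with sharp control of the tails.

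Section 2 sets out the model. Section 3 contains the identification results, Section 4 turns to estimation, and Section 5 concludes. Proofs are in the appendix.

## 2 Model and moment restrictions

### 2.1 The model

It is convenient to treat factors and shocks alike.

**Assumption A1** *The vector $\mathbf Y\in\mathbb R^L$ is distributed as*
$$\sum_{k\ge1}\mathbf a_kZ_k+\mathbf V,\tag{2}$$
*where:*

1. *The $\mathbf a_k$ are unit vectors, no two of them proportional.*
2. *The scalars $Z_k$ and the vector $\mathbf V$ are mutually independent and centered, and $\sum_k\mathbb EZ_k^2+\mathbb E|\mathbf V|^2<\infty$.*
3. *$\mathbf V$ is infinitely divisible with no Gaussian part, and its Lévy measure gives no mass to any line through the origin.*

We call (2) a *representation* of $\mathbf Y$. The leading case is $\mathbf V=0$. Model (1), with centered terms and finite total variance, takes this form once terms with proportional loadings are merged. By Cramér's theorem, a merged variable is non-Gaussian as soon as one of its terms is.

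The term $\mathbf V$ accommodates any further centered infinitely divisible error with finite variance, because its Gaussian part and its jumps along fixed lines can be moved into the $Z_k$. Such errors also arise as limits of finite models in Section 4.

The *non-Gaussian directions* of a representation are the vectors $\pm\mathbf a_k$ for which $Z_k$ is not Gaussian. Constants count as Gaussian. We say that these directions are *identified* if they are the same in all representations.

Directions are the appropriate target because Gaussian parts of the factors can be moved into the errors, which changes the scale of the loadings. Deciding which directions to call factors requires a convention, such as the one in Section 3.2.

Throughout, $w:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing.

**Assumption A2** $\ \mathbb E\exp\big(|\mathbf Y|\,w(|\mathbf Y|)\big)<\infty$.

### 2.2 Moment restrictions

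Suppose that $H(y)=\log\mathbb Ee^{y|\mathbf Y|}$ is finite for all $y>0$. Take two representations, and mark the second with tildes. After adding zero terms, we may assume that they share the same list $(\mathbf a_k)$. Write $M_k(s)=\mathbb Ee^{sZ_k}$ for $s\in\mathbb C$.

When $\mathbf V=\widetilde{\mathbf V}=0$, equating cumulants of order $p$ gives
$$\sum_j\big[\kappa_p(Z_j)-\kappa_p(\widetilde Z_j)\big]\,\mathbf a_j^{\otimes p}=0 .$$
For each $p$, this is a finite system in infinitely many unknowns. The following lemma combines the restrictions of all orders. Define
$$W(t)=t^2\,\mathbb E|\mathbf Y|^2+8L\inf_{y>0}H(y)\exp\Big(\frac{\pi\sqrt L\,|t|}{2y}\Big).\tag{3}$$

**Lemma 1** *Let $\mathbf Y$ have all exponential moments. Consider two representations and fix $k$.*

*(i) $M_k=\widetilde M_ke^{\delta_k}$ for an entire function $\delta_k$ with $\delta_k(0)=0$.*

*(ii) There are polynomials $P_0=0,P_2,P_4,\dots$ with $\deg P_n<n$, converging pointwise to $\delta_k$ on $\mathbb C$, such that $|P_n(it)|\le W(t)$ for real $t$.*

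*(iii) If $\mathbf V=\widetilde{\mathbf V}=0$ and $|\mathbf a_j^{\mathrm T}\mathbf a_k|\le\rho$ for all $j\ne k$, then $|P_{n+2}(it)-P_n(it)|\le\rho^nW(t)$.*

Section A.1 gives the proof. A majorant $W$ with $\int\log^+W(t)\,dt/(1+t^2)<\infty$ severely restricts the growth of limits of polynomials. This is the source of the integral condition below.

## 3 Identification results

### 3.1 Unrestricted loadings

**Theorem 1** *Consider the condition*
$$\int_e^\infty\frac{dx}{x\,w(x)\log x}<\infty\qquad\text{or}\qquad\limsup_{x\to\infty}\frac{w(x)}{\log x}=\infty.\tag{4}$$

*(i) If (4) holds, the non-Gaussian directions of every $\mathbf Y$ satisfying A1 and A2 are identified.*

*(ii) If (4) fails, there is a non-Gaussian variable $X$ with the following property. For every unit vector $\mathbf a\in\mathbb R^L$, $L\ge2$, and all positive numbers $\sigma_1,\sigma_2,\dots$, there are unit vectors $\mathbf b_h\neq\pm\mathbf a$ and symmetric shocks such that*
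$$\mathbf aX+\sum_{h\ge1}\mathbf b_h\varepsilon_h\ \overset{d}{=}\ \sum_{h\ge1}\mathbf b_h\widetilde\varepsilon_h,\qquad \operatorname{Var}(\varepsilon_h)\le\sigma_h^2 .\tag{5}$$
*On each side the terms are independent with summable variances, and the common law satisfies A2.*

The two parts are proved in Sections A.2 and A.3. When $w(x)=O(\log x)$, only the integral in (4) matters.

Part (i) allows any number of factors, from as few as two measurements, and the error directions may accumulate at the factor directions. It covers Poisson-type tails, for which the $M_k$ need have no zeros. If $\mathbf Y$ is sub-Gaussian, Lemma 1 and Hadamard's theorem also make $\delta_k$ quadratic. The law of each $Z_k$ is then identified up to Gaussian convolution.

In part (ii), $X$ is a multiple of the difference of two independent Poisson variables. Every truncation of the left side of (5) is identified among finite models. Yet in the full model the direction of the dominant factor is absent from an equivalent representation.

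Part (i) extends to processes.

**Corollary 1** *Let $w$ satisfy (4). Let $Y_\ell=\sum_k\lambda_{\ell k}X_k$, with $\ell$ ranging over a countable set, where the $X_k$ are independent and standardized and $\sum_k\lambda_{\ell k}^2<\infty$. Suppose that each $Y_\ell$ satisfies A2. Then the law of the process determines, up to scale, the nonzero sequences $(\lambda_{\ell k})_\ell$ attached to non-Gaussian $X_k$.*

See Section A.4. For a vector moving average with such tails, the impulse response of each non-Gaussian shock is thus identified up to scale and date. Invertibility is not needed, and there may be more shock series than observed series.

### 3.2 Errors that load in a cone

Let $\mathcal D\subset\mathbb R^L$ be a closed set that is stable under multiplication by real scalars. We now require $\boldsymbol\pi_h\in\mathcal D$, and regard loadings outside $\mathcal D$ as belonging to factors.

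**Theorem 2** *Consider models (1) with centered terms and finite total variance, in which $K<\infty$, the factors are non-Gaussian, the columns of $\mathbf\Lambda$ lie outside $\mathcal D$, and all $\boldsymbol\pi_h$ lie in $\mathcal D$.*

*(i) If $\mathbb Ee^{r|\mathbf Y|}<\infty$ for all $r$, the directions of the columns of $\mathbf\Lambda$ are the same in all such models for $\mathbf Y$.*

*(ii) Suppose that $\mathcal D$ has an interior point. For any $r>0$ and any unit vectors $\mathbf a,\widetilde{\mathbf a}\notin\mathcal D$, there are two such one-factor models with*
$$\mathbf Y=\mathbf aX+\mathbf U\overset d=\widetilde{\mathbf a}X+\widetilde{\mathbf U},\qquad\mathbb Ee^{r|\mathbf Y|}<\infty .$$

Section A.5 gives the proof.

In Lemma 1 of Bonhomme and Robin (2009), non-Gaussian shocks satisfy $\pi_{\ell h}\pi_{mh}=0$ for prescribed pairs $(\ell,m)$. That cone has empty interior, and four moments suffice under their rank conditions. Suppose instead that each shock is only known to load within one degree of a coordinate axis. By part (ii), a factor can then be moved between any two admissible directions, even though the data have exponential tails. The errors in this example need not be small.

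## 4 Estimation

Let $\mathbf Y_1,\dots,\mathbf Y_N$ be an i.i.d. sample. Consider all representations with finitely many terms, $\mathbf V=0$, and total variance at most $1+N^{-1}\sum_i|\mathbf Y_i|^2$. Choose one, $\sum_k\widehat{\mathbf a}_k\widehat Z_k$, whose law minimizes the Prokhorov distance to the empirical law to within $1/N$. This requires no knowledge of $w$ or of the number of sources.

A fit may split one source into several with nearby directions, so we group them. For a unit vector $\mathbf a$ and $0<\alpha<1$, the *fitted cluster* is the sum of the terms with $|\widehat{\mathbf a}_k^{\mathrm T}\mathbf a|>1-\alpha$. Let $\Gamma_N(\mathbf a,\alpha)$ be the Prokhorov distance from its law to the set of centered Gaussian laws.

**Theorem 3** *Let A1 hold with $\mathbf V=0$, and let A2 hold for some $w$ satisfying (4). Almost surely, for every unit vector $\mathbf a$:*

*(i) If $\mathbf a$ is a non-Gaussian direction, then $\inf_\alpha\liminf_N\Gamma_N(\mathbf a,\alpha)>0$.*

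*(ii) Otherwise, $\lim_{\alpha\to0}\limsup_N\Gamma_N(\mathbf a,\alpha)=0$.*

See Section A.6. When (4) fails, (5) shows that no statistic can have both properties throughout the class. Theorem 3 is a consistency result, and it provides neither a rate nor a fast algorithm.

## 5 Conclusion

With countably many sources, the identification theorem of ICA depends on the tails of the data. The boundary lies at about $\exp(-x\log\log x)$ for unrestricted loadings. It lies at exponential tails when finitely many factors are separated from a closed cone of error loadings with nonempty interior.

Two questions remain open. One is the rate at which the directions can be estimated. The other is how far the tail conditions can be weakened for identically distributed shocks, since our counterexamples use shocks with different laws.

# APPENDIX

## A Mathematical proofs

We write $M_\xi$ for the moment generating function (mgf) of $\xi$, and $s=y+it$ for a complex argument. The letter $C$ denotes constants that may change from line to line. We rely on two classical theorems.

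**Ostrovskii's theorem** (Ostrovskii, 1962; Zimogljad, 1968; see Eremenko and Fryntov, 2021, Theorem 1). *If $M_\xi$ is entire, has no zeros, and satisfies*
$$\liminf_{y\to\infty}y^{-1}\log^+\log\max\{M_\xi(y),M_\xi(-y)\}=0,$$
*then $\xi$ is Gaussian.*

**The Denjoy–Carleman theorem** (Koosis, 1988, Chapter IV). *Let $m_n^{1/n}$ be increasing, with $\sum_n m_n^{-1/n}=\infty$. Suppose that $f$ is smooth on an interval, that $|f^{(n)}|\le Cm_n$ for all $n$, and that $f$ and all its derivatives vanish at one point. Then $f=0$.*

### A.1 Proof of Lemma 1

**Zeros.** Realize $\mathbf Y$ as the sum (2). Every subsum is a conditional expectation of $\mathbf Y$, so its mgf is entire and bounded in modulus by $e^{H(|\boldsymbol\zeta|)}$ at $\boldsymbol\zeta\in\mathbb C^L$. The remainder $\sum_{j>n}\mathbf a_jZ_j$ tends to zero in mean square, so its mgf tends to one uniformly on compact sets. Therefore
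$$M_{\mathbf Y}(\boldsymbol\zeta)=M_{\mathbf V}(\boldsymbol\zeta)\prod_jM_j(\mathbf a_j^{\mathrm T}\boldsymbol\zeta),$$
and a sufficiently remote tail of the product has no zero in a given compact set.

Let $\nu$ be the Lévy measure of $\mathbf V$. Put $\bar{\mathbf x}=\mathbf x/|\mathbf x|$ and $e_{\mathbf x}(s)=e^{|\mathbf x|s}-1-|\mathbf x|s$. By Sato (1999, Theorem 25.17),
$$M_{\mathbf V}(\boldsymbol\zeta)=\exp\int e_{\mathbf x}(\bar{\mathbf x}^{\mathrm T}\boldsymbol\zeta)\,\nu(d\mathbf x),$$
and $\int\sup_{|s|\le r}|e_{\mathbf x}(s)|\,\nu(d\mathbf x)<\infty$ for each $r$.

Fix $z\in\mathbb C$. Choose $\boldsymbol\zeta_0$ with $\mathbf a_k^{\mathrm T}\boldsymbol\zeta_0=z$ at which no factor with $j\ne k$ vanishes in either representation. This excludes only countably many proper affine subspaces of the hyperplane. The order of vanishing of $s\mapsto M_{\mathbf Y}(\boldsymbol\zeta_0+s\mathbf a_k)$ at $0$ then equals that of $M_k$ at $z$, and also that of $\widetilde M_k$. This proves (i). The Taylor coefficients of $\delta_k$ are real.

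**A summable bound.** Fix $r>0$ and put
$$\mu_j=\log\big[M_j(r)M_j(-r)\widetilde M_j(r)\widetilde M_j(-r)\big].$$
The mgf of a centered variable is at least one on $\mathbb R$ and is nondecreasing as one moves away from zero. Each $\mathbf a_j$ has a coordinate of modulus at least $L^{-1/2}$. Evaluating both product formulas at $\pm r\sqrt L$ times each coordinate vector therefore gives
$$\sum_j\mu_j\le4L\,H(r\sqrt L).$$

On the strip $|\operatorname{Re}s|<r$, the functions $e^{-\mu_j}M_j$ and $e^{-\mu_j}\widetilde M_j$ are bounded by one and have the same zeros. The map $\phi(s)=\tan(\pi s/4r)$ sends the strip conformally onto the unit disc. Dividing out the common Blaschke product $B$, write the two functions as $Be^{-g}$ and $Be^{-\widetilde g}$. Then $\operatorname{Re}g$ and $\operatorname{Re}\widetilde g$ are nonnegative, and are at most $\mu_j$ at zero.

We have $\delta_j=[\widetilde g-\widetilde g(0)]-[g-g(0)]$, so Carathéodory's inequality yields
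$$|\delta_j(s)|\le4\mu_j\frac{|\phi(s)|}{1-|\phi(s)|}.$$
Since $r$ is arbitrary, $\sum_j\sup|\delta_j|$ is finite on every compact set. Since $|\phi(it)|=\tanh(\pi|t|/4r)$, we also get $|\delta_j(it)|\le2\mu_je^{\pi|t|/2r}$. Together with $|e_{\mathbf x}(it)|\le t^2|\mathbf x|^2/2$, this gives
$$\sum_j|\delta_j(it)|+\int|e_{\mathbf x}(it)|\,(\nu+\widetilde\nu)(d\mathbf x)\le W(t).\tag{A1}$$

**The polynomials.** Equating the two product formulas gives
$$\sum_j\delta_j(\mathbf a_j^{\mathrm T}\boldsymbol\zeta)+\int e_{\mathbf x}(\bar{\mathbf x}^{\mathrm T}\boldsymbol\zeta)\,(\nu-\widetilde\nu)(d\mathbf x)=0.\tag{A2}$$
For even $n$, put $T_n(c,f)=c^nf^{\rm even}+c^{n+1}f^{\rm odd}$, where the superscripts denote even and odd parts. Define
$$P_n=\sum_jT_n(\mathbf a_j^{\mathrm T}\mathbf a_k,\delta_j)+\int T_n(\bar{\mathbf x}^{\mathrm T}\mathbf a_k,e_{\mathbf x})\,(\nu-\widetilde\nu)(d\mathbf x).$$

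Let $p\ge n$, and let $n'\in\{n,n+1\}$ have the parity of $p$. The part of (A2) of degree $p$ is a linear relation among $p$th tensor powers of unit vectors. Contract it with $\mathbf a_k^{\otimes n'}\otimes\mathbf I_L^{\otimes(p-n')/2}$. The result says that the coefficient of $s^p$ in $P_n$ is zero. Hence $P_n$ is a polynomial of degree less than $n$.

All the inner products have modulus less than one, apart from $j=k$ and a null set of $\mathbf x$. Dominated convergence gives $P_n\to\delta_k$.

If $f$ has real coefficients, then $f^{\rm even}(it)$ is real and $f^{\rm odd}(it)$ is imaginary. Thus $|T_n(c,f)(it)|\le|c|^n|f(it)|$ for $|c|\le1$, and (A1) proves (ii). Finally, $T_{n+2}-T_n=(c^2-1)T_n$ vanishes when $c=1$, which gives (iii). ∎

### A.2 Proof of Theorem 1(i)

Either alternative in (4) makes $w$ unbounded, so Lemma 1 applies. Suppose that $\widetilde Z_k$ is Gaussian with variance $\sigma^2\ge0$. Then
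$$M_k(s)=\exp\big(\sigma^2s^2/2+\delta_k(s)\big)$$
has no zeros. We show that $Z_k$ is Gaussian, which suffices by symmetry.

For $x\ge1$, let $y_x=\min\{w(x),x\}$. Splitting according to whether $|\mathbf Y|\le x$ gives
$$H(y_x)\le x^2+C.\tag{A3}$$

Under the second alternative in (4), $\log^+H(y_x)/y_x\to0$ along a sequence $x\to\infty$. Since $\log M_k(\pm y)\le H(y)$, Ostrovskii's theorem applies.

Under the first alternative, take $y=y_x$ with $x=e^{\sqrt{|t|}}$ in (3). By (A3),
$$\log^+W(t)\le C\Big(1+\sqrt{|t|}+\frac{|t|}{w(e^{\sqrt{|t|}})}\Big).$$
The substitution $x=e^{\sqrt t}$ gives $dt/t=2\,dx/(x\log x)$. Hence $\int\log^+W(t)\,dt/(1+t^2)<\infty$.

Apply the Poisson inequality to the polynomials $P_n$ in the right and left half-planes, and let $n\to\infty$. For $y>0$ we obtain
$$\log|\delta_k(\pm y)|\le\omega(y):=\frac y\pi\int\frac{\log^+W(t)}{y^2+t^2}\,dt.\tag{A4}$$
By dominated convergence, $\omega(y)=o(y)$, and Ostrovskii's theorem applies again. Note that $\omega$ depends only on the law of $\mathbf Y$. ∎

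### A.3 Proof of Theorem 1(ii)

We write the cumulant generating function of $X$ as a series of polynomials, move each polynomial to other directions, and absorb it into a small shock.

**Notation.** Here $w(x)=O(\log x)$ and the integral in (4) diverges. If $w$ is bounded, add $\log\log(e^e+x)$ to it, which only strengthens A2. We may thus assume $w\to\infty$.

Put $v(x)=c\,w(x^2)$, with $c>0$ so small that $v(x)\le(\log x)/100$ for large $x$. Define
$$v_n=12\,v(e^{n^2}),\qquad m_0=1,\qquad m_n=(nv_n)^n,\qquad\Omega(r)=\sup_{n\ge0}r^n/m_n .$$
By a change of variables and the integral test, $\sum_n1/(nv_n)=\infty$. Also $1\le\Omega(r)\le Ce^r$. For $y\ge0$, put
$$A_0(y)=\sum_{n\ge1}(3y/v_n)^{2n},\qquad A(y)=y^2+e^{2y}+6A_0(y).$$
In $A_0(2v(x))$, each term with $n\ge\sqrt{\log x}$ is at most $4^{-n}$. Each of the others is at most $(C\log x)^{2\sqrt{\log x}}$. Consequently
$$A(2v(x))\le x^{1/20}\quad\text{for large }x.\tag{A5}$$

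Let $\mathcal B$ be the Banach space of entire functions with finite norm
$$\|Q\|=\sup_{s\in\mathbb C}\frac{|Q(s)|}{e^{|\operatorname{Re}s|}\,\Omega(|s|)}.$$
Let $\mathcal B_0$ consist of its even elements that have real coefficients and vanish at zero. Put $\psi(s)=\cosh s-1$. This is the cumulant generating function of the difference of two independent Poisson variables with mean $1/2$.

**Lemma 2** *The function $\psi$ is a norm limit of polynomials in $\mathcal B_0$.*

**Proof.** For $x\in[-1,1]$ we have $\|s^ne^{xs}\|\le m_n$. By Taylor's formula, $x\mapsto e^{xs}$ is a smooth map into $\mathcal B$, with these functions as derivatives.

Let $\mathcal L$ be a continuous linear functional that vanishes on polynomials. Then $f(x)=\mathcal L(e^{xs})$ satisfies $|f^{(n)}|\le Cm_n$ and $f^{(n)}(0)=0$ for all $n\ge0$. The Denjoy–Carleman theorem gives $f=0$. By the Hahn–Banach theorem, $\psi$ is a limit of polynomials. Taking even parts and real parts of coefficients, and subtracting the value at zero, preserves the convergence. ∎

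Call a variable $\xi$ *$\tau$-small* if it is symmetric and
$$\log M_\xi\big(v(x)/10\big)\le\tau x^2\quad\text{for all }x\ge1 .$$
For $\tau\le2$, taking $x=1$ shows that $\operatorname{Var}(\xi)\le C\tau$.

**Lemma 3** *For every $\tau>0$ there are a $\tau$-small variable $\xi$ and a number $\eta>0$ such that, for all $Q\in\mathcal B_0$ with $\|Q\|\le\eta$, the function $M_\xi e^Q$ is the mgf of a $2\tau$-small variable.*

**Proof.**

*1. A variable with a rapidly decreasing transform.* Put $\Theta_J(z)=\sum_{n\ge J}z^{2n}/m_n^2$. If $|\operatorname{Im}z|\le|z|/(3n)$, then $\operatorname{Re}z^{2n}\ge|z|^{2n}/2$. Otherwise $|z|<3n|\operatorname{Im}z|$. Summing over $n$ gives
$$\operatorname{Re}\Theta_J(is)\ge\tfrac12\Theta_J(|s|)-\tfrac32A_0(|y|).\tag{A6}$$

For $0<\beta<1$, let $F(s)=\exp\big(\beta^2s^2-2\Theta_J(2is)\big)$. By (A6), $F$ has at least Gaussian decay in every vertical strip. It is therefore the two-sided Laplace transform of a real even function $f$ that decays faster than any exponential. Let $G$ have density proportional to $f^2$. Parseval's identity gives
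$$M_G(s)=\frac{\int F(s/2+iu)F(s/2-iu)\,du}{\int F(iu)^2\,du}.$$

As $J\to\infty$, dominated convergence shows that the denominator tends to $\int e^{-2\beta^2u^2}du$ and that $M_G(s)\to e^{\beta^2s^2/2}$. One of $|s\pm2iu|$ is at least $|s|$. Hence, for $J$ large enough given $\beta$, (A6) yields
$$|M_G(s)|\le2\exp\big(y^2+6A_0(|y|)-\beta^2t^2/2-\Theta_J(|s|)\big).\tag{A7}$$

*2. Definition of $\xi$.* Let $S$ equal $0$ with probability $p_0=1-\beta$, and equal $n\ge1$ with probability
$$p_n=\beta c_0\exp\big(-n\,v(n)^2/100\big),$$
where $c_0$ is a normalizing constant that does not depend on $\beta$. Put $\xi=G+\sqrt S\,G_0$, where $G_0$ is standard normal and the three variables are independent.

For $y=v(x)/10$, splitting at $S=x$ gives $\mathbb Ee^{Sy^2/2}\le e^{xy^2/2}+C$. With (A5) and (A7), this shows that $\log M_\xi(y)\le x^{3/2}$ for large $x$, uniformly over the pairs $(\beta,J)$ for which (A7) holds. The inequality defining $\tau$-smallness therefore holds beyond some $x_1(\tau)$. It holds on $[1,x_1(\tau)]$ if we take $\beta$ small and then $J$ large. Fix such $\beta$ and $J$.

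*3. The candidate density.* Let $Q\in\mathcal B_0$ with $\|Q\|\le1$. Constants below do not depend on $Q$. We have $\Omega^2\le1+\Theta_1$, and $\Theta_1\le2\Theta_J+C$ on $[0,\infty)$. Hence
$$|Q(s)|\le\tfrac12e^{2|y|}+\tfrac12\Omega(|s|)^2\le e^{2|y|}+\Theta_J(|s|)+C .$$
By (A7), the function $\Phi=M_Ge^Q$ satisfies
$$|\Phi(s)|\le C\exp\big(A(|y|)-\beta^2t^2/2\big).\tag{A8}$$
For $n\ge0$, define
$$q_n(x)=\frac1{2\pi}\int\Phi(y+it)\,e^{n(y+it)^2/2-(y+it)x}\,dt .$$
This function is real and even, and by Cauchy's theorem it does not depend on $y$. Moreover,
$$|q_n(x)|\le C\exp\big(A(y)+ny^2/2-yx\big),\qquad y\ge0.\tag{A9}$$
Thus $q=\sum_np_nq_n$ has Laplace transform $M_\xi e^Q$, and it integrates to one. We must show that $q\ge0$.

*4. Positivity in the tails.* Let $x$ be large and write $v=v(x)$. For $n<x/v$, take $y=v$ in (A9). This gives
$$\sum_{n<x/v}p_n|q_n(x)|\le C\exp\big(x^{1/20}-xv/2\big).\tag{A10}$$
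For $n\ge x/v$, take $y=x/n\le v$. Then
$$q_n(x)=(2\pi n)^{-1/2}e^{-x^2/2n}\;\mathbb E\,\Phi\big(y+iG_0/\sqrt n\big).$$

Under the law of $G$ tilted by $e^{yG}$, Jensen's inequality bounds the mean of $|G|$ by $\log(2M_G(y+1))\le Cx^{1/20}$. Cauchy's estimate gives $|Q'(y+it)|\le Ce^{2y}\le Cx^{1/20}$ for $|t|\le1$. Therefore
$$\Phi(y+it)/\Phi(y)=1+O(x^{-1/5})\qquad\text{for }|t|\le x^{-1/4}.$$

Next, $\Phi(y)\ge e^{Q(y)}\ge\exp(-Cx^{1/20})$. By (A8), the same ratio has modulus at most $\exp(Cx^{1/20})$ for all $t$. The event $|G_0|/\sqrt n>x^{-1/4}$ has probability at most $2\exp(-\sqrt x/(2v))$, so its contribution is negligible. It follows that, for all $n\ge x/v$,
$$q_n(x)\ge\tfrac12(2\pi n)^{-1/2}\exp\big(-x^2/(2n)-Cx^{1/20}\big)>0 .$$

In particular, take $n=\lceil4x/v\rceil\le\min\{x,5x/v\}$. Then $p_n\ge\beta c_0e^{-xv/20}$ and $x^2/(2n)\le xv/8$. So $p_nq_n(x)\ge e^{-xv/5}$ for large $x$, which exceeds the bound (A10). Hence $q(x)>0$ for $|x|\ge x_2$, where $x_2$ does not depend on $Q$.

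*5. Positivity in the center.* The density of $\xi$ is continuous and strictly positive. Its uniform distance from $q$ is at most
$$\int|M_G(it)|\,|e^{Q(it)}-1|\,dt\le\|Q\|\int|M_G(it)|\,e^{\Omega(|t|)}\,dt\le C\|Q\| .$$
So $q>0$ on $[-x_2,x_2]$ when $\|Q\|$ is small. Finally, $|Q(v(x)/10)|\le C\|Q\|x^2$ for $x\ge1$, which gives $2\tau$-smallness for small $\eta$. ∎

**Construction of the two representations.** We work in a plane containing $\mathbf a$, so assume $L=2$. Choose $\tau_h>0$ with $\sum_h\tau_h\le1$, so small that a $\tau_h$-small variable has variance at most $\sigma_h^2$. Lemma 3 provides independent variables $\varepsilon_h$ and numbers $\eta_h$, which we take to be at most $\tau_h$.

By Lemma 2, choose polynomials $\psi_m\in\mathcal B_0$ with
$$\|\psi_m-\psi\|\le\tfrac12\min\{\eta_{2m-1},\eta_{2m+1}\}.$$
Put $Q_1=\psi_1$, and $Q_{2m-1}=\psi_m-\psi_{m-1}$ for $m\ge2$. These polynomials sum to $\psi$. They satisfy $\|Q_1-\psi\|\le\eta_1$ and, for $m\ge2$, $\|Q_{2m-1}\|\le\eta_{2m-1}$.

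Fix pairwise nonproportional unit vectors $\mathbf b_2,\mathbf b_4,\dots$ different from $\pm\mathbf a$. For each $p$, the powers $(\mathbf b_{2j}^{\mathrm T}\boldsymbol\zeta)^p$, $j\le p+1$, form a basis of the homogeneous polynomials of degree $p$. For any unit vector $\mathbf b_{2m-1}$, we thus have a finite expansion
$$Q_{2m-1}(\mathbf a^{\mathrm T}\boldsymbol\zeta)-Q_{2m-1}(\mathbf b_{2m-1}^{\mathrm T}\boldsymbol\zeta)=\sum_jR_{mj}(\mathbf b_{2j}^{\mathrm T}\boldsymbol\zeta),$$
with polynomials $R_{mj}\in\mathcal B_0$. Their coefficients tend to zero as $\mathbf b_{2m-1}\to\mathbf a$. Choose $\mathbf b_{2m-1}\ne\pm\mathbf a$ so close to $\mathbf a$ that $\|R_{mj}\|\le2^{-m}\eta_{2j}$ for all $j$.

Put $Q_{2j}=\sum_mR_{mj}$. Then $\|Q_{2j}\|\le\eta_{2j}$, and absolute convergence gives
$$\psi(\mathbf a^{\mathrm T}\boldsymbol\zeta)=\sum_{h\ge1}Q_h(\mathbf b_h^{\mathrm T}\boldsymbol\zeta).\tag{A11}$$

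By Lemma 3, $M_{\varepsilon_h}e^{Q_h}$ is the mgf of a variable $\widetilde\varepsilon_h$. For $h=1$, this is because it is the product of the mgfs $M_{\varepsilon_1}e^{Q_1-\psi}$ and $e^\psi$. The variances are summable. If $X$ has mgf $e^\psi$, then (A11) shows that the two sides of (5) have the same characteristic function.

Let $\mathbf Y$ have this common law. Smallness gives $\log\mathbb E\exp(\pm v(x)Y_\ell/10)\le Cx^2$ for $x\ge1$. Take $x=\sqrt r$ in Markov's inequality. For large $r$,
$$\Pr(|Y_\ell|>r)\le2\exp\big(Cr-c\,r\,w(r)/10\big)\le\exp\big(-c\,r\,w(r)/20\big).$$
Multiplying all variables by a small constant, depending only on $c$, ensures A2. ∎

### A.4 Proof of Corollary 1

Take two representations of the process. The function $\Psi(x)=\exp\int_0^xw$ is convex and increasing, and
$$e^{(x/2)w(x/2)}\le\Psi(x)\le e^{xw(x)}.$$
Choose $\rho_\ell>0$ with $\sum_\ell\rho_\ell\le1$ and
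$$\sum_\ell\rho_\ell\big[\mathbb E\Psi(|Y_\ell|)+(\mathbb EY_\ell^2)^{1/2}\big]<\infty.$$
If $\mathbf r_\ell\in\mathbb R^2$ and $|\mathbf r_\ell|\le\rho_\ell/2$, convexity shows that $\sum_\ell\mathbf r_\ell Y_\ell$ satisfies A2. Its loadings are $\sum_\ell\mathbf r_\ell\lambda_{\ell k}$.

Draw the $\mathbf r_\ell$ independently and uniformly from their discs. Nonzero sequences almost surely have nonzero images. For two nonproportional sequences, the determinant of their images is a nonzero polynomial in some pair $(\mathbf r_\ell,\mathbf r_m)$, whatever the other draws. So the images are almost surely nonproportional. Fix a draw with these properties for the countably many sequences in both representations, and apply Theorem 1(i). ∎

### A.5 Proof of Theorem 2

**Part (i).** Merge proportional terms in two models for $\mathbf Y$. Let $\mathbf a_k$ be a factor direction of the first model that is absent from the second, so that $\widetilde Z_k=0$. Since $\mathcal D$ is closed and there are finitely many factors, Lemma 1(iii) applies with some $\rho\in(0,1)$. By (3), $W(t)\le C_\eta e^{\eta|t|}$ for every $\eta>0$.

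By the Bernstein–Walsh inequality, a polynomial of degree at most $d$ that is bounded by one on $[-iT,iT]$ is bounded at real $y$ by
$$\Big(|y|/T+\sqrt{1+y^2/T^2}\Big)^d\le e^{d|y|/T}.$$
Given $\gamma>0$, take $d=n+2$ and $T=d/\gamma$. Then
$$|P_{n+2}(y)-P_n(y)|\le C_\eta\,\rho^ne^{\eta(n+2)/\gamma}e^{\gamma|y|}.$$
Choose $\eta<\gamma\log(1/\rho)$ and sum over even $n$. We get $|\delta_k(y)|\le C_\gamma e^{\gamma|y|}$ for every $\gamma>0$. Since $M_k=e^{\delta_k}$, Ostrovskii's theorem makes $Z_k$ Gaussian, a contradiction.

**Part (ii).** We need a quantitative counterpart of Lemma 3.

**Lemma 4** *There are constants $R_0$ and $C$ with the following property. Let $R\ge R_0$, and let $Q$ be a real even polynomial with $Q(0)=0$ and*
$$|Q(y+it)|\le e^{|t|/4-2R}\qquad\text{for }|y|\le2.$$
*Then there are symmetric variables with $M_{\widetilde\xi}=M_\xi e^Q$ on $|y|<1$, and with $\log M_\xi(1/2)$ and $\log M_{\widetilde\xi}(1/2)$ at most $C/R^2$.*

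**Proof.** For $|y|\le2$ we have $\operatorname{Re}\cos(s/2)\ge e^{|t|/2}/4$. So the inverse Laplace transform $f$ of $\exp(-\cos(s/2))$ is real, even and continuous, with $f(0)>0$ and $|f(x)|\le Ce^{-2|x|}$. By Parseval's identity, the transform of $f^2$ has modulus at most $C\exp(-e^{|t|/4}/4)$ for $|y|\le2$.

Let $G$ have density
$$g(x)=c_Rf(x)^2\Big(\frac{\sin Rx}{Rx}\Big)^4.$$
Then $c_R\le CR$ and $\int x^2e^{|x|}g(x)\,dx\le C/R^2$. The last factor in $g$ is the characteristic function of a law on $[-4R,4R]$. Writing $\chi=e^{|t|/4-R}$, we obtain $|M_G(s)|\le CRe^{-\chi/4}$.

Since $|Q(s)|\le e^{-R}\chi$, for $R\ge3$ and $|y|\le2$ we have
$$|M_G(s)(e^{Q(s)}-1)|\le CRe^{-R}\chi e^{-\chi/8}.$$
The integral of the right side over $t$ is at most $CRe^{-R}$. Shifting the inversion contour to $y=\pm2$ shows that the inverse transform $u$ of $M_Ge^Q$ satisfies
$$|u(x)-g(x)|\le CRe^{-R}e^{-2|x|}.$$

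Let $\mu$ be the mixture of a point mass at zero, with weight $1-R^{-2}$, and the density $e^{-|x|}/2$, with weight $R^{-2}$. Then
$$(g*\mu)(x)\ge C^{-1}R^{-2}e^{-|x|},\qquad(|u-g|*\mu)(x)\le CRe^{-R}e^{-|x|}.$$
So $u*\mu>0$ for large $R$. The densities $g*\mu$ and $u*\mu$ have the required properties. ∎

Choose an interior point $\mathbf b$ of $\mathcal D$ with $|\mathbf b|\le1$, and put $\mathbf b(\theta)=(1-\theta)\mathbf b+\theta\mathbf a$. There is $\theta_0\in(0,1)$ such that $\mathbf b(\theta)\in\mathcal D$ on $[0,\theta_0]$. For $n=2,4,8,\dots$ and $0\le j\le n$, set $\mathbf b_{nj}=\mathbf b(\theta_0j/n)$. Lagrange interpolation in $\theta$ gives, for all $p\le n$,
$$(\mathbf a^{\mathrm T}\boldsymbol\zeta)^p=\sum_{j=0}^nl_{nj}(\mathbf b_{nj}^{\mathrm T}\boldsymbol\zeta)^p,\qquad|l_{nj}|\le\frac{(n/\theta_0)^n}{j!(n-j)!}\le(2e/\theta_0)^n.$$

For $0<\gamma\le1/4$, define
$$Q_{nj}(s)=l_{nj}\sum_{n/2<p\le n,\ p\text{ even}}\frac{(\gamma s)^p}{p!}.$$
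Then
$$|Q_{nj}(s)|\le(2e/\theta_0)^n(4\gamma)^{n/2}e^{|s|/4},\qquad\sum_{n}\sum_jQ_{nj}(\mathbf b_{nj}^{\mathrm T}\boldsymbol\zeta)=\psi(\gamma\,\mathbf a^{\mathrm T}\boldsymbol\zeta).$$
For small $\gamma$, Lemma 4 applies to every $Q_{nj}$ with $R=R_0n$.

The sum of $(n+1)/n^2$ over powers of two is finite. So the series of independent terms $\mathbf U_1=\sum\mathbf b_{nj}\xi_{nj}$ and $\mathbf U_2=\sum\mathbf b_{nj}\widetilde\xi_{nj}$ converge in mean square, and their mgfs are finite on the real ball of radius $1/2$. If $X$ has mgf $e^{\psi(\gamma s)}$, then $\mathbf aX+\mathbf U_1\overset d=\mathbf U_2$.

Taking $\gamma$ small enough for both directions, we likewise obtain $\widetilde{\mathbf a}X+\mathbf U_3\overset d=\mathbf U_4$. With all terms independent,
$$\mathbf aX+\mathbf U_1+\mathbf U_4\overset d=\mathbf U_2+\mathbf U_4\overset d=\widetilde{\mathbf a}X+\mathbf U_2+\mathbf U_3 .$$
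Rescaling gives the exponential moment of order $r$. ∎

### A.6 Proof of Theorem 3

**Limits of finite models.** Take a sequence of finite representations with $\mathbf V=0$, bounded total variance, and loadings in a closed cone $\mathcal C$. We claim that every weak limit has a representation whose non-Gaussian directions lie in $\mathcal C$.

Order the terms by decreasing variance, so that the $k$th variance is at most $C/k$. Along a diagonal subsequence, each term converges in law to a centered vector carried by a line in $\mathcal C$. These limits have summable variances. If $k_N\to\infty$ slowly enough, the sum of the first $k_N$ terms converges in law to the sum of the independent limits.

The remaining terms form a null array. Along a further subsequence, their sum converges to a centered infinitely divisible law with finite variance. Its Lévy measure is the vague limit, away from the origin, of the sum of the laws of the terms (Kallenberg, 2002, Chapter 15). It is therefore carried by $\mathcal C$. Splitting and merging terms as in Section 2.1 proves the claim.

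Almost surely, the empirical law and the sample second moment converge. The partial sums of the true series are eventually admissible fits. So the fitted laws converge to the law of $\mathbf Y$, with bounded variances. The rest of the argument is deterministic.

**Part (ii).** Suppose that $\Gamma_{N_j}(\mathbf a,\alpha_j)$ stays away from zero for some $\alpha_j\to0$ and $N_j\to\infty$. The variance of the cluster orthogonal to $\mathbf a$ tends to zero. Along a subsequence, the cluster therefore converges to $\mathbf aZ$ with $Z$ non-Gaussian, and the other terms converge to a law that has a representation. By Cramér's theorem, $\mathbf a$ is a non-Gaussian direction of some representation of $\mathbf Y$. By Theorem 1(i), it is one of the true representation too.

**Part (i).** Let $\mathbf a=\mathbf a_k$ with $Z_k$ non-Gaussian, and suppose that the infimum is zero. For each $j$, choose $\alpha_j$ and a subsequence along which the cluster converges to a vector $\mathbf S_j$ within distance $1/j$ of the Gaussian laws. Refine it so that the sum of the other terms converges too.

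By the claim, both limits have representations, and the second has only a Gaussian component along $\mathbf a$. In the combined representation of $\mathbf Y$, the component $Z^{(j)}$ along $\mathbf a$ is thus a Gaussian variable plus the component of $\mathbf S_j$.

All variances are bounded, and every limit point of $\mathbf S_j$ is Gaussian. By Cramér's theorem, a subsequence of $Z^{(j)}$ converges to a Gaussian law, with variance $\sigma^2$ say. The mgfs of the $Z^{(j)}$ are bounded by $e^{H(|s|)}$, so they converge to $e^{\sigma^2s^2/2}$ on $\mathbb C$. By Lemma 1(i), they have the same zeros as $M_k$. Hence $M_k$ has no zeros.

Under the second alternative in (4), the argument following (A3) shows that $Z_k$ is Gaussian. Under the first, (A4) holds with the same $\omega$ for every $j$, so
$$\log M_k(\pm y)\le\sigma^2y^2/2+e^{\omega(y)}.$$
Ostrovskii's theorem again shows that $Z_k$ is Gaussian. In both cases we have a contradiction. ∎
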